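# An Elementary Proof of the Error Bound for the Auxiliary Measure Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The auxiliary measure method builds a transport plan between $\nu_1$ and $\nu_2$ from two optimal transport (OT) maps with a common source $\mu$. For the squared Euclidean cost and measures with finite second moments, An, Lei and Gu showed that the square root of the cost of this plan exceeds the Wasserstein distance by at most $2d$, where $d$ is the distance from $\mu$ to a geodesic joining $\nu_1$ and $\nu_2$. We prove this bound directly from the definitions, using one sampling step and Minkowski's inequality. The proof needs no Wasserstein triangle inequality, disintegration, duality or cell decomposition of the maps. The gain is in prerequisites: if the Wasserstein triangle inequality is taken for granted, the original argument is already a few lines long, and ours is not shorter. We also show that the constant 2 is optimal in the plane.

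**Keywords:** Optimal transport, Auxiliary measure, Wasserstein geodesic, Error bound

## 1 Introduction

Optimal transport compares two probability measures by the least cost of moving one onto the other. Because optimal plans are expensive to compute, it is useful to have cheaper plans whose excess cost can be bounded.

**Auxiliary Measure Method** An, Lei and Gu [2] choose an absolutely continuous measure $\mu$, compute the OT maps $T_k:\mu\to\nu_k$, $k=1,2$, and match $T_1(z)$ with $T_2(z)$. For the squared Euclidean cost and finite second moments, their main theorem [2, Thm. 3] bounds the cost $\mathcal C$ of this plan by

$$\mathcal W(\nu_1,\nu_2)\le \mathcal C^{1/2}\le \mathcal W(\nu_1,\nu_2)+2d .$$

Their proof first bounds $\mathcal W(\mu,\nu_1)+\mathcal W(\mu,\nu_2)$ by the triangle inequality for $\mathcal W$. It then treats the composed cost on the common refinement of the cell decompositions of $T_1$ and $T_2$. The triangle inequality is the one non-elementary input, and is usually obtained from the gluing lemma and disintegration of measures.

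**The Proposed Proof** We take a measure $\rho$ on the geodesic and pick a small cube at random according to $\rho$. We then sample $\mu,\nu_1,\nu_2$ along nearly optimal plans leaving that cube. This involves conditioning only on events of positive probability. All the measures are now realized on one probability space, and the bound is a single chain of inequalities in $L^2$.

**Contribution** **(i)** We prove the theorem of [2] at full strength, for every geodesic and for all measures with finite second moments for which the two OT maps exist. The only theorem used is Minkowski's inequality. **(ii)** We show that the constant 2 cannot be lowered, even for two-point measures in the plane and a uniform auxiliary measure on a rectangle.

The claim of simplicity is limited. The order of the estimates is that of [2], and replacing disintegration by a countable approximation is an idea of Clément and Desch [4]. We merge the two into one short argument. It is more elementary than the proof in [2] taken together with its textbook inputs, but it does not shorten that proof once those inputs are granted.

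## 2 Related Work

The plan studied here underlies the generalized geodesics of Ambrosio, Gigli and Savaré [1, Sect. 9.2]. The square root of its cost is the linear OT distance of Wang et al. [11]. Moosmüller and Cloninger [7] compare this distance with $\mathcal W$ for perturbations of shifts and scalings. Nenna and Pass [8] treat singular base measures, and Mahey et al. [6] and Tanguy et al. [9] use such measures to build sliced transport plans. The proof in [2] is the simplest earlier proof of the bound with error $2d$ that we know.

The triangle inequality for $\mathcal W$ has several proofs. The standard one glues two plans along a common marginal [10, Lemma 7.6]. Clément and Desch [4] avoid the general disintegration theorem and so cover all separable metric spaces. Golse [5] uses Kantorovich duality in place of gluing. Our sampling step is an approximate gluing of three plans at once, in the spirit of [4], and we verify it in full.

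## 3 Optimal Transport Theory

This section fixes the notation and states the bound. All measures are Borel probability measures on $\mathbb R^n$ with finite second moments.

**Optimal Transport Problem** Let $\Pi(\alpha,\beta)$ be the set of *plans* from $\alpha$ to $\beta$, that is, measures on $\mathbb R^n\times\mathbb R^n$ with marginals $\alpha$ and $\beta$. Put

$$\mathcal C(\pi)=\int|x-y|^2\,d\pi(x,y),\qquad \mathcal W(\alpha,\beta)=\inf_{\pi\in\Pi(\alpha,\beta)}\mathcal C^{1/2}(\pi).$$

**Definition 1 (OT Map).** *A Borel map $T$ is an OT map from $\mu$ to $\nu$ if $T_\#\mu=\nu$ and $\int|T(z)-z|^2\,d\mu(z)=\mathcal W^2(\mu,\nu)$.*

For absolutely continuous $\mu$, these are the Brenier maps [3] used in [2]. Their existence is a hypothesis of the theorem.

**Definition 2 (Geodesic).** *A geodesic from $\nu_1$ to $\nu_2$ is a curve $(\gamma_t)_{t\in[0,1]}$ with $\gamma_0=\nu_1$, $\gamma_1=\nu_2$ and $\mathcal W(\gamma_s,\gamma_t)=|s-t|\,\mathcal W(\nu_1,\nu_2)$.*

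Geodesics between discrete measures need not be unique, so we allow any of them. We use only the immediate consequence

$$\mathcal W(\gamma_t,\nu_1)+\mathcal W(\gamma_t,\nu_2)=\mathcal W(\nu_1,\nu_2).\tag{1}$$

**Composed Plan** As in [2], $T_2\circ T_1^{-1}$ denotes the plan $\tilde\pi=(T_1,T_2)_\#\mu$. It is called *measure preserving* if its marginals are $\nu_1$ and $\nu_2$. For discrete measures with atoms $x_i$ and $y_j$, it is the matrix $\tilde\pi_{ij}=\mu\big(T_1^{-1}(x_i)\cap T_2^{-1}(y_j)\big)$.

**Theorem 1 (An, Lei and Gu [2]).** *Let $\mu,\nu_1,\nu_2$ have finite second moments, and let $T_k$ be an OT map from $\mu$ to $\nu_k$, $k=1,2$. Let $\gamma$ be any geodesic from $\nu_1$ to $\nu_2$, and put $d=\inf_t\mathcal W(\mu,\gamma_t)$. Then $T_2\circ T_1^{-1}$ is measure preserving, and*

$$\mathcal W(\nu_1,\nu_2)\le \mathcal C^{1/2}(T_2\circ T_1^{-1})\le \mathcal W(\nu_1,\nu_2)+2d.\tag{2}$$

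The complete proof is in Sect. S1 below.

## 4 Choice of the Auxiliary Measure

By Eqn. (2), the composed plan is optimal when $\mu$ lies on a geodesic. Away from the geodesic, the full loss $2d$ can be approached.

**Proposition 1.** *For every $w\ge0$ there is a family of examples in $\mathbb R^2$, with $\nu_1,\nu_2$ each supported on two points and $\mu$ uniform on a rectangle, along which*

$$\mathcal W(\nu_1,\nu_2)\to w,\qquad d\to1,\qquad \mathcal C^{1/2}(T_2\circ T_1^{-1})\to w+2 .$$

*In particular, the constant 2 in Eqn. (2) cannot be replaced by a smaller one.*

The proof is in Sect. S2. It uses the familiar fact that a small tilt can reverse a two-point matching; compare [9, Example 1].

## 5 Conclusions

The error bound of the auxiliary measure method follows from the definitions, elementary conditioning and Minkowski's inequality, and its constant is optimal in the plane. The proof removes the dependence on the metric theory of the Wasserstein space while keeping the geometric idea of [2].

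## Supplementary Material

### S1 Proof of Thm. 1

*Proof.* The marginals of $\tilde\pi$ are $(T_k)_\#\mu=\nu_k$. So $\tilde\pi$ is measure preserving, and the left inequality holds by the definition of $\mathcal W$.

For the right inequality, write $\|U\|=(\mathbb E|U|^2)^{1/2}$ and $\nu_0=\mu$. Fix $\rho=\gamma_t$ and $\varepsilon>0$. For $k=0,1,2$, choose $\kappa_k\in\Pi(\rho,\nu_k)$ with $\mathcal C^{1/2}(\kappa_k)\le\mathcal W(\rho,\nu_k)+\varepsilon$.

Tile $\mathbb R^n$ by half-open cubes of diameter $\varepsilon$. Pick a cube $Q$ with probability $\rho(Q)$, and let $M$ be its centre. Given $Q$, draw three pairs $(M_k,X_k)$ independently from the probability measures $\kappa_k|_{Q\times\mathbb R^n}/\rho(Q)$. Summing over the cubes shows that $(M_k,X_k)$ has law $\kappa_k$. Since $|M_k-M|\le\varepsilon$,

$$X_k\sim\nu_k,\qquad \|X_k-M\|\le\mathcal W(\rho,\nu_k)+2\varepsilon\qquad(k=0,1,2).\tag{3}$$

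Put $Z=X_0$, so that $Z\sim\mu$. For $k=1,2$, the law of $(Z,X_k)$ is a plan from $\mu$ to $\nu_k$, so it costs at least as much as $T_k$. Therefore

$$
\begin{aligned}
\mathcal C^{1/2}(\tilde\pi)=\|T_1(Z)-T_2(Z)\|
&\le\|T_1(Z)-Z\|+\|T_2(Z)-Z\| &&\text{(Minkowski)}\\
&\le\|X_1-Z\|+\|X_2-Z\| &&\text{(optimality of }T_k)\\
&\le\|X_1-M\|+\|X_2-M\|+2\|Z-M\| &&\text{(Minkowski)}\\
&\le\mathcal W(\nu_1,\nu_2)+2\,\mathcal W(\mu,\gamma_t)+8\varepsilon &&\text{(Eqns. (3), (1)).}
\end{aligned}
$$

Let $\varepsilon\to0$ and take the infimum over $t$. ∎

### S2 Proof of Prop. 1

*Proof.* Let $L=w+1$ and $0<\eta<1/L$. Put $a=(1,\eta)$, $b=(L,-\eta)$ and

$$\nu_1=\tfrac12(\delta_a+\delta_{-a}),\qquad \nu_2=\tfrac12(\delta_b+\delta_{-b}).$$

Let $\mu$ be uniform on $[-\eta^3,\eta^3]\times[-\eta,\eta]$. All limits below are as $\eta\to0$.

Since $\langle a,b\rangle=L-\eta^2>0$, we have $|a-b|<|a+b|$. Hence $\mathcal W(\nu_1,\nu_2)=|a-b|\to w$.

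The maps $T_1(z)=\operatorname{sign}\langle z,a\rangle\,a$ and $T_2(z)=\operatorname{sign}\langle z,b\rangle\,b$ push $\mu$ to $\nu_1$ and $\nu_2$, by the symmetry $z\mapsto-z$. Each sends almost every point to its nearest atom, so both are OT maps. Every geodesic contains $\nu_1$, and thus

$$d\le\mathcal W(\mu,\nu_1)\le|a|+\max_{z\in\operatorname{supp}\mu}|z|\le1+3\eta .$$

The set $\{|z_2|>L\eta^2\}$ has $\mu$-measure $1-L\eta$. At its points in the rectangle, $\eta|z_2|>L|z_1|\ge|z_1|$. So $\langle z,a\rangle=z_1+\eta z_2$ and $\langle z,b\rangle=Lz_1-\eta z_2$ have opposite signs there, and $|T_1(z)-T_2(z)|=|a+b|=w+2$. Together with Thm. 1, this gives

$$(w+2)\sqrt{1-L\eta}\ \le\ \mathcal C^{1/2}(\tilde\pi)\ \le\ |a-b|+2d\ \le\ |a-b|+2+6\eta .$$

Both ends tend to $w+2$. Hence $\mathcal C^{1/2}(\tilde\pi)\to w+2$ and $d\to1$. ∎

## References

1. Ambrosio, L., Gigli, N., Savaré, G.: Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd edn. Birkhäuser (2008)
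2. An, D., Lei, N., Gu, X.: Approximate discrete optimal transport plan with auxiliary measure method. In: European Conference on Computer Vision (2022). The proof is in Sect. 1 of the supplement, where the result is numbered Thm. 6.
3. Brenier, Y.: Polar factorization and monotone rearrangement of vector-valued functions. Comm. Pure Appl. Math. **44**(4), 375–417 (1991)
4. Clément, P., Desch, W.: An elementary proof of the triangle inequality for the Wasserstein metric. Proc. Amer. Math. Soc. **136**(1), 333–339 (2008)
5. Golse, F.: A duality-based proof of the triangle inequality for the Wasserstein distances. La Matematica **3**(1), 196–210 (2024)
6. Mahey, G., Chapel, L., Gasso, G., Bonet, C., Courty, N.: Fast optimal transport through sliced Wasserstein generalized geodesics. arXiv:2307.01770 (2023)
7. Moosmüller, C., Cloninger, A.: Linear optimal transport embedding: Provable Wasserstein classification for certain rigid transformations and perturbations. arXiv:2008.09165 (2020)
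8. Nenna, L., Pass, B.: Transport type metrics on the space of probability measures involving singular base measures. arXiv:2201.00875 (2022)
9. Tanguy, E., Chapel, L., Delon, J.: Sliced transport plans. arXiv:2508.01243 (2025)
10. Villani, C.: Topics in Optimal Transportation. American Mathematical Society (2003)
11. Wang, W., Slepčev, D., Basu, S., Ozolek, J.A., Rohde, G.K.: A linear optimal transportation framework for quantifying and visualizing variations in sets of images. International Journal of Computer Vision **101**(2), 254–269 (2013)
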